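# Tight Bounds on the Size of Approximate Mixed Equilibria in Spatial Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial competition, each of $m$ candidates picks a position and receives the votes of those who like it best. Pure strategies can be a constant factor away from equilibrium, even on the line. We ask how many positions must be in use if candidates may randomize and none is to be able to multiply their expected votes by more than $1+\epsilon$.

For every $m\ge3$ and all small $\epsilon$, the worst-case answer is $\Theta(m\epsilon^{-3/2})$, with absolute constants. The upper bound holds for arbitrary voter rankings over any finite set of positions, and for Euclidean voters with any density in any dimension. It allows abstention. The matching lower bound uses a finite set of positions. Three or more candidates thus escape the $\epsilon^{-2}$ rate that sampling gives for two. We also show that no single candidate needs more than $O(\epsilon^{-5/2})$ positions, however large $m$ is. On the line, with no abstention and $m\ge 64$, the worst-case total is $\Theta(m/\epsilon)$.

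## 1 Introduction

A candidate choosing a platform has to consider both where the voters are and where the rivals will be. The standard model of this choice comes from Hotelling [13] and Downs [7]. Candidates choose points in a policy space, each voter supports the closest one, and each candidate wants as many votes as possible.

With more than two candidates this game often has no pure equilibrium [8]. Bhaskar and Pyne [4] measured the failure on the line. They showed that some pure profile limits every candidate's gain from deviating to $1/(m+1)$ of the electorate, and that there are distributions forcing a gain arbitrarily close to $1/(m+3)$. These numbers tend to zero, but so does the average vote share $1/m$. Relative to what a candidate has, the instability persists. Their paper closes by asking about multiplicative guarantees, shared positions and abstention.

Randomization restores equilibrium, but the equilibria can be large. For three candidates and uniform voters, the symmetric equilibrium is spread over a whole interval [19]. We study the range between the two extremes. A pure profile uses at most $m$ positions. How close to equilibrium can one get with $N$ positions? We determine the worst-case answer up to an absolute constant, in a model that includes every dimension.

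### 1.1 Related Work

Osborne and Pitchik [18] study mixed equilibria on the line. Fournier [10] constructs approximate pure equilibria when the density is regular and the number of players is large. Núñez and Scarsini [17] and Frongillo et al. [11] treat general spaces with finitely many favourite positions, and obtain pure equilibria once $m$ is large in terms of the instance. Our bounds assume no relation between $m$ and the instance.

In general games, sampling from an exact equilibrium gives an additive $\epsilon$-equilibrium whose supports have size $\epsilon^{-2}$ times a logarithmic factor that depends on the number of actions [2, 16, 3]. That dependence is necessary [9].

The closest result to ours is due to Charikar, Ramakrishnan and Wang [6]. For *two* candidates and arbitrary strict rankings, they show that $O(\epsilon^{-2})$ samples from an equilibrium suffice, regardless of the number of positions. They ask which other games have approximate equilibria this small. Bourneuf, Charbit and Thomassé [5] independently proved a related bound for dominating sets.

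We borrow several ideas. Controlling sampling error one voter at a time, through ranks, is from [6]. Alternating between solving for a lottery and sampling from it resembles the iterated rounding of Jiang, Munagala and Wang [14]. The monotonicity in Claim 1 is the defining property of the stable games of Hofbauer and Sandholm [12]. Absorbing sampling noise into a quadratic term is standard in statistics [15], and our exponent $2/3$ is that of isotonic regression [20]. Our lower bound is in the spirit of the constructions of majority tournaments without small dominating sets [1].

### 1.2 Our Contribution

The *size* of a mixed profile is the number of positions that some candidate uses with positive probability. Our main result is that for $m\ge3$ there is always a symmetric $(1+\epsilon)$-equilibrium of size $O(m\epsilon^{-3/2})$ (Theorem 1). The additive gain from deviating is then at most $\epsilon/m$. For finite sets of positions the bound is tight in both $m$ and $\epsilon$, even if asymmetric profiles are allowed (Theorem 2).

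| Setting | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Finite set of positions, $m\ge3$ | size | $O(m\epsilon^{-3/2})$ | $\Omega(m\epsilon^{-3/2})$ |
| Density in $\mathbb R^d$, $m\ge3$ | size | $O(m\epsilon^{-3/2})$ | see the last row |
| Finite set of positions, $m\ge 3$ | largest individual support | $O(\min\{m,1/\epsilon\}\,\epsilon^{-3/2})$ | $\Omega(\epsilon^{-3/2})$ |
| Density on $[0,1]$, no abstention, $m\ge64$ | size | $O(m/\epsilon)$ | $\Omega(m/\epsilon)$ |

*Table 1: Worst-case bounds for $(1+\epsilon)$-equilibria, for small $\epsilon$.*

The proof fixes half of the remaining probability by sampling, lets the other half return to equilibrium, and repeats. With two candidates, the chance of winning a voter is linear in the rank she gives to a position. With three or more it is strictly convex, and this curvature allows the unfixed half to correct most of the sampling error. The assumption $m\ge 3$ is necessary (Remark 1).

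Theorem 3 divides the positions among the candidates so that each support is bounded independently of $m$. Theorem 4 treats the line. All our upper bounds concern mixed strategies and expected votes. We do not determine the best multiplicative factor for pure profiles.

## 2 Preliminaries and Notation

There is a set $X$ of positions and a unit mass of voters. Voter $v$ has a weak order $\succeq_v$ on $X$ and a set $A_v$ of acceptable positions. Any position weakly preferred to an acceptable one is acceptable.

Each of $m$ candidates chooses a position, and positions may be shared. A voter divides her vote equally among the candidates at her most preferred acceptable occupied positions. She abstains if no occupied position is acceptable. We write $U_i$ for the expected votes of candidate $i$. We consider two kinds of instance.

- In a *finite instance*, $X$ is finite and the voters are arbitrary.
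- In a *Euclidean instance*, $X\subseteq\mathbb R^d$ is closed and convex, and the voters are points with a density supported in $X$. Voter $v$ ranks positions by distance and accepts those within distance $R_v\in(0,\infty]$. We assume $\Pr(\|v-x\|=R_v)=0$ for each $x\in\mathbb R^d$. This holds, for example, if $R_v$ is independent of the voter's location.

**Definition 1.** A profile $(\sigma_1,\dots,\sigma_m)$ of independent mixed strategies is a *$(1+\epsilon)$-equilibrium* if $U_i(x,\sigma_{-i})\le(1+\epsilon)U_i(\sigma_i,\sigma_{-i})$ for all $i$ and all $x\in X$. Its *size* is $|\bigcup_i\operatorname{supp}\sigma_i|$.

Throughout, $n=m-1$, and $C,c$ denote positive absolute constants that may change between occurrences. We write $\langle P,\mu\rangle=\sum_xP(x)\mu(x)$.

Dividing ties equally is the same as breaking them by independent uniform labels in $[0,1]$. For a finitely supported distribution $\sigma$, the *rank* of position $x$ with label $t$ is
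$$r_v^\sigma(x,t)=\sigma\{x':x'\prec_vx\}+t\,\sigma\{x':x'\sim_vx\}.$$
If $x\sim\sigma$ and $t$ is uniform, the rank is uniform on $[0,1]$. Almost surely, $x$ is then acceptable exactly when the rank exceeds $r_0=\sigma(X\setminus A_v)$.

A candidate at $x$ whose opponents all play $\sigma$ receives $P_\sigma(x)/m$ votes, where
$$P_\sigma(x)=\mathbb E_{v,t}\big[\mathbf 1(x\in A_v)\,m\,r_v^\sigma(x,t)^n\big].$$
Define the turnout, the best-response value and the slack by
$$W(\sigma)=\langle P_\sigma,\sigma\rangle=\mathbb E_v[1-r_0^m],\qquad u(\sigma)=\sup_xP_\sigma(x),\qquad s_\sigma=u(\sigma)-P_\sigma\ge0 .$$
The profile in which everyone plays $\sigma$ is a $(1+\epsilon)$-equilibrium if and only if $u(\sigma)\le(1+\epsilon)W(\sigma)$.

Finally, let $B_k(y,r)=y^k-r^k-kr^{k-1}(y-r)$. For $k\ge2$, $y\ge0$, $r>0$ and $0\le a\le2r$,
$$B_k(y,r)\ \ge\ \tfrac14\,r^{k-2}\max\{k(y-r),-a\}^2. \tag{1}$$
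To see this, put $z=k(y-r)/r$, so that $B_k=r^k[(1+z/k)^k-1-z]$. If $z\ge-2$, Bernoulli's inequality gives $(1+z/k)^k\ge(1+z/2)^2$, so the bracket is at least $z^2/4$. If $z<-2$, the bracket is at least $1$.

## 3 Approximate Equilibria for Three or More Candidates

**Theorem 1.** *Let $m\ge3$ and $0<\epsilon\le1$. Every finite or Euclidean instance has a symmetric $(1+\epsilon)$-equilibrium of size at most $Cm\epsilon^{-3/2}$.*

We first prove three claims about finite instances. The first two compare an arbitrary pair of distributions. The third bounds the error of one round of sampling.

Fix distributions $\sigma,\sigma'$ and a voter $v$, and let $y_0=\sigma'(X\setminus A_v)$. As $(x,t)$ runs through the acceptable positions and labels, the points $(r_v^\sigma(x,t),r_v^{\sigma'}(x,t))$ trace a nondecreasing polygonal curve from $(r_0,y_0)$ to $(1,1)$. If $r_0<1$, let $y(r)$ be a function on $[r_0,1]$ whose graph lies on this curve, with $y(r_0)=y_0$ and $y(1)=1$. Set
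$$D_v=B_m(y_0,r_0)+m\int_{r_0}^1B_n(y(r),r)\,dr\ \ge 0,\qquad D(\sigma,\sigma')=\mathbb E_vD_v .$$

**Claim 1.** $\langle P_{\sigma'}-P_\sigma,\ \sigma'-\sigma\rangle=-D(\sigma,\sigma')$.

*Proof.* Voter $v$ contributes $1-r_0^m$ to $\langle P_\sigma,\sigma\rangle$ and $1-y_0^m$ to $\langle P_{\sigma'},\sigma'\rangle$. She contributes $m\int_{r_0}^1y^n\,dr$ to $\langle P_{\sigma'},\sigma\rangle$. Integrating by parts along the curve, her contribution to $\langle P_\sigma,\sigma'\rangle$ is
$$m\int r^n\,dy=m-mr_0^ny_0-mn\int_{r_0}^1r^{n-1}y\,dr .$$
We also have
$$m\int_{r_0}^1B_n\,dr=m\int_{r_0}^1(y^n-nr^{n-1}y)\,dr+(m-2)(1-r_0^m).$$
Hence the last two contributions minus the first two equal
$$m\int_{r_0}^1B_n\,dr+y_0^m+(m-1)r_0^m-mr_0^ny_0=D_v.\qquad∎$$

**Claim 2.** $W(\sigma)\le4u(\sigma')$.

*Proof.* If $y_0^n\le\frac12$, then $1-y_0^m\ge\frac12(1-r_0^m)$. Otherwise $m\int_{r_0}^1y^n\,dr\ge\frac m2(1-r_0)\ge\frac12(1-r_0^m)$. Averaging over voters gives $W(\sigma)\le2\langle P_{\sigma'},\sigma'\rangle+2\langle P_{\sigma'},\sigma\rangle\le4u(\sigma')$. ∎

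**Claim 3.** *Let $m\ge3$ and $\sigma=\alpha+\rho$, where $\alpha,\rho\ge0$ and $\rho$ has mass $q>0$. Let $K$ be a positive integer such that $\tau=q/(2K)$ satisfies $m\tau\le1/125$. There is a nonnegative measure $\xi$ of mass $q/2$, supported on at most $K$ points of $\operatorname{supp}\rho$, such that every distribution $\sigma'\ge\alpha$ satisfies*
$$\langle P_\sigma-P_{\sigma'},\ \xi-\rho/2\rangle\ \le\ \tfrac35D(\sigma,\sigma')+C\,q\,u(\sigma)\,(m\tau)^{2/3}.$$

*Proof.* Draw $x_1,\dots,x_K$ independently from $\rho/q$, and let $\xi$ put mass $\tau$ on each draw. Give the draws independent uniform labels $t_1,\dots,t_K$.

Fix a voter $v$. Let $\xi_v$ put mass $\tau$ on each rank $r_v^\sigma(x_l,t_l)$. Let $\rho_v$ be the image of $\rho$, with a uniform label, under the rank map. Since $\rho\le\sigma$, the measure $\rho_v$ has density at most $1$. Put $\eta=\xi_v-\rho_v/2$. The left side of the claim is the average, over voters and labels, of
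$$G_v=\int_{(r_0,1]}m\big(r^n-y(r)^n\big)\,d\eta .$$
We will show that $G_v\le\frac35D_v+Z_v$, where $Z_v$ does not depend on $\sigma'$. We may assume $r_0<1$.

On the interval of ranks belonging to an indifference class $E$, the slope of $y$ is $\sigma'(E)/\sigma(E)$. This is at least $1-\rho(E)/\sigma(E)$, because $\sigma'\ge\alpha$. All jumps of $y$ are upward. Therefore
$$y(r)-r+\rho_v([0,r])\quad\text{is nondecreasing on }[r_0,1]. \tag{2}$$

*Step 1: linearize on blocks.* Let $h=(m\tau)^{1/3}\le1/5$ and $a_b=e^{-bh/n}$. For integers $b\ge0$, define a block and a surrounding window by
$$I_b=(a_{b+1},a_b]\cap(r_0,1],\qquad J_b=[a_{b+2},a_{b-1}]\cap[r_0,1].$$
We consider only nonempty blocks. Every point lies in at most four windows. On a window, $r^n$ varies by a factor of at most $e^{3h}<2$, and so do the smaller nonnegative powers of $r$. Define
$$f_b(r)=\max\{n(y(r)-r),\,-a_b\}.$$

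On $I_b$ write $m(y^n-r^n)=mr^{n-1}f_b+R$. We claim that $0\le R\le mB_n(y,r)$. The upper bound holds because $f_b\ge n(y-r)$. The lower bound follows from convexity when $f_b=n(y-r)$, and from $a_b\ge r$ when $f_b=-a_b$. Since $\xi_v\ge0$ and $\rho_v$ has density at most $1$, we get $-\int R\,d\eta\le\frac12D_v$. Hence
$$G_v\le\tfrac12D_v+\sum_b|\Lambda_b|,\qquad \Lambda_b=\int_{I_b}mr^{n-1}f_b\,d\eta. \tag{3}$$

*Step 2: bound $f_b$ on each side of its block.* Let
$$D_{v,b}=m\int_{J_b}B_n\,dr+\mathbf 1(r_0\in J_b)\,B_m(y_0,r_0),$$
so that $\sum_bD_{v,b}\le4D_v$. There are points $r^-,r^+\in J_b$ with $I_b\subseteq[r^-,r^+]$ and
$$f_b(r^\pm)^2\le\frac{C\,D_{v,b}}{h\,a_b^{n-1}}. \tag{4}$$
Indeed, (1) with $k=n\ge2$ gives $B_n\ge c\,a_b^{n-2}f_b^2$ on $J_b$. By averaging, every subinterval of $J_b$ of length at least $a_bh/(2n)$ contains a point satisfying (4). We choose the two points as follows.

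- If $b\ge1$, take $r^+$ in $[a_b,a_{b-1}]$ in this way. If $b=0$, take $r^+=1$, where $f_b=0$.
- If $r_0\notin J_b$, take $r^-$ in $[a_{b+2},a_{b+1}]$ in this way. Otherwise take $r^-=r_0$. Then (1) with $k=m$ gives $B_m(y_0,r_0)\ge\frac14r_0^{n-1}f_b(r_0)^2$, which implies (4).

*Step 3: bound each linear term.* By (2), $f_b(r)+n\rho_v([0,r])$ is a maximum of two nondecreasing functions, so it is nondecreasing. On $[r^-,r^+]$, both $\sup|f_b|$ and the total variation of $f_b$ are therefore at most
$$C\big(|f_b(r^-)|+|f_b(r^+)|+n\rho_v(J_b)\big).$$
Let $\Delta_b$ be the supremum of $|\eta(I)|$ over intervals $I\subseteq I_b$. Integration by parts, (4) and the AM–GM inequality give
$$|\Lambda_b|\le Cma_b^{n-1}\Delta_b\left(\sqrt{\frac{D_{v,b}}{ha_b^{n-1}}}+n\rho_v(J_b)\right)\le\frac{D_{v,b}}{40}+Cm^2a_b^{n-1}\left(\frac{\Delta_b^2}h+\rho_v(J_b)\Delta_b\right).$$
Let $Z_v$ be the sum over $b$ of the last term. It does not depend on $\sigma'$, and (3) gives $G_v\le\frac35D_v+Z_v$.

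*Step 4: take expectations.* The measure $\eta$ is a centred empirical measure with atoms of mass $\tau$. The expected number of sample points in $I_b$ is $\rho_v(I_b)/(2\tau)$. Symmetrize with random signs, and apply Doob's $L^2$ inequality to these points in increasing order. This gives $\mathbb E\Delta_b^2\le C\tau\rho_v(I_b)$. Since $\rho_v(I_b)\le h/n$, we also get $\mathbb E\Delta_b\le C\sqrt{\tau h/n}$. Summing over blocks,
$$\mathbb EZ_v\le C\Big(\frac{m\tau}h+\sqrt{m\tau h}\Big)\int_{r_0}^1mr^{n-1}\,d\rho_v\le C(m\tau)^{2/3}\int_{r_0}^1mr^{n-1}\,d\rho_v .$$

If $r\ge\frac12$, then $mr^{n-1}\le2mr^n$. If $r_0\le r<\frac12$, then $mr^{n-1}\le m2^{2-m}\le\frac32\le2(1-r_0^m)$. So the average of the last integral over voters is at most
$$2\langle P_\sigma,\rho\rangle+2qW(\sigma)\le4q\,u(\sigma).$$
It remains to fix draws $x_1,\dots,x_K$ for which the average of $Z_v$ over voters and labels is at most its expectation. ∎

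**Proof of Theorem 1 for finite instances.** Let $\beta=\epsilon/16$ and $K=\lceil C_0m\epsilon^{-3/2}\rceil$, where $C_0$ is a large absolute constant. Put $q_j=2^{-j}$ and $K_j=\lceil(4/5)^jK\rceil$. Then $\tau_j=q_j/(2K_j)\le(5/8)^j/K$, so $m\tau_j\le 1/125$.

Start with $\alpha_0=0$. Given $\alpha_j$ of mass $1-q_j$, proceed as follows.

1. Choose $\rho_j\ge0$ of mass $q_j$ supported on the maximizers of $P_{\alpha_j+\rho_j}$. It exists by Kakutani's theorem, since $P_\sigma$ is continuous in $\sigma$. Put $\sigma_j=\alpha_j+\rho_j$.
2. Apply Claim 3 to $\alpha_j,\rho_j,K_j$ to obtain $\xi_j$, and put $\alpha_{j+1}=\alpha_j+\xi_j$.

Write $P_j,s_j,u_j,W_j$ for the quantities attached to $\sigma_j$. The slack $s_j$ vanishes on the supports of $\rho_j$ and $\xi_j$. We prove by induction on $J$ that
$$u_J-W_J\le\beta u_J. \tag{5}$$
For $J=0$ the left side is zero. For $J>0$, let $T_j=\sum_{i=j}^{J-1}\langle s_J,\xi_i\rangle$. Then $T_J=0$ and $T_0=\langle s_J,\sigma_J\rangle=u_J-W_J$.

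Fix $j<J$ and write $D=D(\sigma_j,\sigma_J)$. Since $\sigma_J-\sigma_j=\sum_{i=j}^{J-1}\xi_i+\rho_J-\rho_j$, we have
$$\langle s_J,\sigma_J-\sigma_j\rangle=T_j-\langle s_J,\rho_j\rangle,\qquad\langle s_j,\sigma_J-\sigma_j\rangle\ge0 .$$
By Claim 1, the first of these quantities exceeds the second by exactly $D$. Therefore
$$\langle s_J,\rho_j\rangle+D\le T_j. \tag{6}$$

The measure $\xi_j-\rho_j/2$ has total mass zero, and $P_j$ is constant on its support. So $\langle s_J,\xi_j-\rho_j/2\rangle=\langle P_j-P_J,\xi_j-\rho_j/2\rangle$. Claim 3 applies to this expression because $\sigma_J\ge\alpha_j$. With $Z_j=Cq_ju_j(m\tau_j)^{2/3}$, Claim 3 and (6) give
$$T_j-T_{j+1}=\langle s_J,\xi_j\rangle\le\tfrac12\langle s_J,\rho_j\rangle+\tfrac35D+Z_j\le\tfrac35T_j+Z_j .$$
Thus $T_j\le\frac52(T_{j+1}+Z_j)$, and
$$u_J-W_J\le C\Big(\frac mK\Big)^{2/3}\sum_{j<J}\Big[\tfrac54\big(\tfrac58\big)^{2/3}\Big]^ju_j .$$
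The number in square brackets is less than $1$, since its cube is $3125/4096$. The induction hypothesis and Claim 2 give $u_j\le2W_j\le8u_J$. This proves (5) once $C_0$ is large enough.

Now take the least $J$ with $m^2q_J\le\beta$. Write $q=q_J$ and let $\sigma=\alpha_J/(1-q)$. Its support has at most $5K+J=O(m\epsilon^{-3/2})$ points. The ranks satisfy
$$r_v^{\sigma_J}-q\le r_v^\sigma\le r_v^{\sigma_J}/(1-q).$$
The upper bound gives $u(\sigma)\le u_J/(1-\beta)$. The lower bound gives $P_\sigma(x)\ge P_J(x)-\beta\Pr_v(x\in A_v)$. We average this over $x\sim\sigma$, using $\mathbb E_v\,\sigma(A_v)\le W(\sigma)$ and (5), to get
$$(1+\beta)W(\sigma)\ge\langle P_J,\sigma\rangle=u_J-\frac{u_J-W_J}{1-q}\ge(1-2\beta)u_J .$$
Hence $u(\sigma)\le\frac{1+\beta}{1-3\beta}W(\sigma)\le(1+\epsilon)W(\sigma)$. ∎

**Proof of Theorem 1 for Euclidean instances.** First allow all positions in $\mathbb R^d$. Take finite sets $X_1\subseteq X_2\subseteq\cdots$ with dense union, and let $\sigma^k$ be the distribution just constructed for $X_k$. Each has at most $Cm\epsilon^{-3/2}$ atoms. Pass to a subsequence along which every weight converges and every atom either converges or tends to infinity. Let $\sigma$ be the limit, with the escaping atoms placed at the origin.

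For almost every voter, $\sigma(A_v)\ge\limsup_k\sigma^k(A_v)$. Hence $W(\sigma)\ge\limsup_kW(\sigma^k)$.

Let $x\in\bigcup_kX_k$ lie outside $\operatorname{supp}\sigma$. Bisectors have measure zero, so almost no voter is indifferent between $x$ and an atom of $\sigma$. Also, $\sigma\{x':x'\prec_vx\}\le\liminf_k\sigma^k\{x':x'\prec_vx\}$. Fatou's lemma gives
$$P_\sigma(x)\le\liminf_kP_{\sigma^k}(x)\le(1+\epsilon)W(\sigma).$$
By dominated convergence $P_\sigma$ is continuous off $\operatorname{supp}\sigma$, so this bound holds at every point outside the support.

Now let $x$ be an atom and $e$ a unit vector. For small $t>0$, almost every voter ranks one of $x\pm te$ just above $x$ and the other just below. By convexity of $r^n$,
$$P_\sigma(x)\le\tfrac12\lim_{t\downarrow0}\big(P_\sigma(x+te)+P_\sigma(x-te)\big).$$
So the bound holds at the atoms too.

Finally, project the atoms onto $X$. This brings each of them weakly closer to every voter. It therefore cannot increase any $P_\sigma(x)$ or decrease $W(\sigma)$. ∎

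The next theorem shows that the size in Theorem 1 cannot be reduced.

**Theorem 2.** *For all $N\ge m\ge3$, there is a finite instance without abstention in which every $(1+\epsilon)$-equilibrium of size at most $N$, symmetric or not, has $\epsilon\ge c\,(m/N)^{2/3}$.*

*Proof.* By increasing $N$ and decreasing $c$, we may assume that $k=N/m\ge512$. Choose an integer $H$ with $32mk^{1/3}\le H\le64mk^{1/3}$. Then $2m\le H\le N$.

*The instance.* There are $N^2+N+1$ *names*. A position is a pair $(a,T)$, where $a$ is a name and $T$ is a set of at most $N$ other names. A random voter draws, independently and uniformly, a level $\ell_a\in\{1,\dots,H\}$ and a sign $\chi_a\in\{\pm1\}$ for each name, and a shift $z\in\{0,1,2,3\}$.

To the position $(a,T)$ she attaches the pair $(\chi_a,\psi)$, where
$$\psi=\operatorname{sign}\sum_{a'\in T:\ \ell_{a'}=\ell_a}\chi_{a'},\qquad\operatorname{sign}0=1 .$$
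Number the pairs $(1,1),(-1,1),(-1,-1),(1,-1)$ as $0,1,2,3$. The *score* of a position is the number of its pair plus $z$, modulo $4$. The voter prefers a higher level $\ell_a$ and, within a level, a higher score.

Suppose exactly two candidates occupy the highest occupied level, with pairs $(\chi,\psi)$ and $(\chi',\psi')$. Averaged over $z$, the first receives the share
$$\tfrac12+\tfrac18(\psi\chi'-\psi'\chi). \tag{7}$$

*The deviation.* Take any profile of size at most $N$, and let $A$ be the set of first coordinates of its positions. Some name $a^*$ appears in neither coordinate of any of its positions. Let $x^*=(a^*,A)$. We bound the votes of $x^*$ against any $m-1$ opponents standing at positions of the profile.

Suppose these opponents have $d$ distinct first coordinates. Say $d_1$ of these names are held by one opponent and $d_2$ by several, so that $d_2\le m-1-d$. Let $e_j$ be the probability that $j$ specified names among the $d$ have the same level as $a^*$ and the others have lower levels. Then
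$$e_j=H^{-j-1}\sum_{l=0}^{H-1}(l/H)^{d-j},\qquad\sum_{j=0}^d\binom dj\frac{e_j}{j+1}=\frac1{d+1}.$$
The identity holds because its left side is the chance that $a^*$ comes first when equal levels are ordered at random. Comparing the sums with integrals and using $H\ge2m$, we get
$$\frac1{2Hd}\le e_1\le\frac1{Hd},\qquad\sum_{j\ge2}\binom dj\frac{e_j}{j+1}\le\sum_{j\ge2}\frac{m^{j-1}}{6H^j}\le\frac m{H^2}.$$

Condition on the event that exactly one of the $d$ names, say $a$, shares the level of $a^*$ and the rest are lower. Suppose $a$ is held by a single opponent, and apply (7). That opponent's second coordinate $\psi'$ is independent of $\chi_{a^*}$, so the negative term has mean zero.

Let $L$ be the number of names of $A$ at this level, and let $S_L$ be the sum of their signs. Given the levels, symmetry and the fourth-moment bound $\mathbb E|S_L|\ge\sqrt{L/3}$ give
$$\mathbb E[\psi\chi_a]=\mathbb E|S_L|/L\ge1/(2\sqrt L).$$
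Under our conditioning, $\mathbb EL\le1+N/H\le2N/H$. By Jensen's inequality, $x^*$ receives a share of at least $\frac12+g$, where $g=\frac1{32}\sqrt{H/N}$.

The votes of $x^*$ are therefore at least
$$e_0+d_1e_1\big(\tfrac12+g\big)\ \ge\ \frac1{d+1}-\frac m{H^2}-\frac{d_2e_1}2+d_1e_1g .$$
We have $\frac1{d+1}-\frac1m\ge\frac{d_2}{2md}\ge d_2e_1$ and $g\le\frac12$. So the votes are at least
$$\frac1m-\frac m{H^2}+de_1g\ \ge\ \frac1m\Big(1+\frac m{64\sqrt{HN}}-\frac{m^2}{H^2}\Big)\ \ge\ \frac1m\Big(1+\frac{k^{-2/3}}{1024}\Big).$$
Some candidate expects at most $1/m$ votes in the given profile, and that candidate can deviate to $x^*$. ∎

This instance is spatial if candidates are confined to a finite set of platforms. Place the positions at the standard basis vectors of $\mathbb R^X$, and place each voter at a vector of utilities representing her order.

**Remark 1.** For $m=2$, the same construction with $H=1$ gives $x^*$ at least $\frac12+\frac1{16\sqrt N}$ votes. Size $\Omega(\epsilon^{-2})$ is then necessary, so Theorem 1 does not extend to two candidates.

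## 4 Approximate Equilibria with Few Positions per Candidate

In a symmetric profile every candidate uses every position. When $m$ is large, we can instead divide the positions among groups of candidates.

**Theorem 3.** *Let $m\ge3$ and $0<\epsilon\le1$. Every finite or Euclidean instance has a $(1+\epsilon)$-equilibrium of size $O(m\epsilon^{-3/2})$ in which each candidate uses $O(\min\{m,1/\epsilon\}\,\epsilon^{-3/2})$ positions.*

*Proof.* Let $b=\lceil8/\epsilon\rceil$. If $m\le2b$, apply Theorem 1. Otherwise divide the candidates into $G$ groups of sizes $b_g\in[b,2b)$, and let $m'=1+\lfloor m(1-1/b)\rfloor$. Theorem 1 gives a symmetric $(1+1/b)$-equilibrium $\sigma$ for $m'$ candidates, of size $N=O(mb^{3/2})$. Let $U'$ be each candidate's votes in that equilibrium.

We will write $\sigma=\sum_g(b_g/m)\sigma_g$ and let the members of group $g$ play $\sigma_g$.

*Deviations.* Fix a voter, an acceptable position $x$ and a label $t$. Put $w=1-r_v^\sigma(x,t)$ and $w_g=1-r_v^{\sigma_g}(x,t)$, so that $mw=\sum_gb_gw_g$. A member of group $g$ standing at $x$ with this label wins the voter with probability $\pi=\prod_{g'}(1-w_{g'})^{b_{g'}-\mathbf 1(g'=g)}$. We have
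$$(1-mw/b)_+^b\ \le\ \pi\ \le\ (1-w)^{m'-1}. \tag{8}$$
The left inequality follows from $\prod_g(1-w_g)^{b_g/b}\ge1-\sum_g(b_g/b)w_g$. The right one follows from $b_g-1\ge b_g(1-1/b)$ and the weighted AM–GM inequality. So, whatever the decomposition, no deviation earns more than $(1+1/b)U'$.

*Votes in the profile.* Let $Q(x)=\mathbb E_{v,t}[\mathbf 1(x\in A_v)(1-mw/b)_+^b]$. Then
$$\langle Q,\sigma\rangle=\mathbb E_v\int_0^{\sigma(A_v)}(1-mw/b)_+^b\,dw,\qquad U'=\mathbb E_v\int_0^{\sigma(A_v)}(1-w)^{m'-1}\,dw .$$
The ratio of the first integrand to the second is nonincreasing in $w$. The ratio of the integrals is therefore smallest when the upper limit is $1$, where it equals $\frac{bm'}{m(b+1)}\ge\frac{b-1}{b+1}$.

Suppose that $\langle Q,\sigma_g\rangle=\langle Q,\sigma\rangle$ for every $g$. By (8), every candidate then receives at least $\frac{b-1}{b+1}U'$. Since $\frac{(b+1)^2}{b(b-1)}\le1+\epsilon$, the profile is a $(1+\epsilon)$-equilibrium.

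*The decomposition.* Write $\sigma$ as a mixture of at most $N$ distributions, each on at most two points and each with $Q$-mean $\langle Q,\sigma\rangle$. To do so, repeatedly pair a point above the mean with a point below it until one of them is exhausted. Points at the mean stand alone.

Let $p=\lceil N/G\rceil$. Cut each mixture weight into full pieces of weight $b/(mp)$ and one smaller remainder. Distribute the remainders so that each group has at most $p$ of them, of total weight at most $b/m$. Then fill the groups in turn to weight $b_g/m$ with full pieces, splitting a piece when a group becomes full. Each group meets at most $2p+2$ full pieces. Since $G\ge m/(2b)$, each $\sigma_g$ has $O(p)=O(b^{5/2})$ points. ∎

## 5 Approximate Equilibria on the Line

We return to the model of [4], in its variant with shared positions. Here $X=[0,1]$, the voters have a density with distribution function $F$, and nobody abstains.

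**Theorem 4.** *On the line, for $m\ge3$ and $0<\epsilon\le1$, there is always a symmetric $(1+\epsilon)$-equilibrium of size $O(m/\epsilon)$. For all $N\ge m\ge64$, there is a bounded density for which every $(1+\epsilon)$-equilibrium of size at most $N$ has $\epsilon\ge2^{-15}m/N$.*

*Proof of the upper bound.* By Theorem 1, there is a finitely supported $\sigma$ with $u(\sigma)\le1+\epsilon/2$. For $N\ge4$, let $\sigma'$ be uniform on the quantiles of $\sigma$ at the levels $(2l-1)/(2N)$, $1\le l\le N$. The mass of any interval changes by at most $1/N$.

The positions that a voter prefers to $x$, weakly or strictly, form an interval. So each rank $r$ rises by at most $1/N$. Treating $r\ge\frac12$ and $r<\frac12$ separately,
$$m(r+1/N)^n\le e^{2n/N}mr^n+mn(3/4)^{n-1}/N .$$
Thus $u(\sigma')\le e^{2n/N}u(\sigma)+C/N$, and $N=O(m/\epsilon)$ suffices. ∎

*Proof of the lower bound.* We use the density of Bhaskar and Pyne [4], namely $\gamma/z$ on $[e^{-1/\gamma},1]$, with $\gamma=1/(64N)$. It satisfies $F(z)-F(z/2)\le\gamma$ for all $z$.

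We may assume $\epsilon\le1$. Let $p_i(x)=U_i(x,\sigma_{-i})$, $V_i=\sup_xp_i(x)$ and $\lambda=\sum_i\sigma_i$. The candidate with the fewest expected votes has best-response value at most $2/m$. That candidate can obtain at least $U_i/2$ by playing an independent copy of $\sigma_i$. Hence $U_i\le4/m$ and $V_i\le8/m$ for all $i$.

Let $x<x'$ be unused positions with $F(x)\ge\frac14$ and $\lambda((x,x'))\le\frac14$. We claim that
$$p_i(x)-p_i(x')\ge\tfrac14\big(F(x')-F(x)\big)-\tfrac{16}m\lambda((x,x'))-2\gamma. \tag{9}$$
Consider moving candidate $i$ from $x'$ to $x$.

- If no opponent lies between the two positions, the move loses at most $\gamma$ on the right and nothing on the left.
- If in addition some opponent lies to the left of $x$, the move gains at least $F(x')-F(x)-\gamma$ on the left. The chance that no opponent lies to the left of $x$ is at most $V_i/F(x)\le\frac12$, so this case has probability at least $\frac14$.
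- If opponent $j$ lies between the two positions, the loss is at most the votes that $i$ would get at $x'$ with $j$ removed. That quantity is independent of $j$'s position, and its expectation is at most $V_i+U_i+U_j\le16/m$.

Together these give (9).

Sharing a position yields at most the average of the votes available just to its left and just to its right. Writing $p_i(x'-)$ for the left limit, we therefore have, for every $x'\in(0,1]$,
$$p_i(x')\le\tfrac12\big(p_i(x'-)+V_i\big). \tag{10}$$

Let $L=1024N$ and $\kappa=m/L\le\frac18$. For $0<t\le m$, let $x(t)=\min\{x:\lambda([0,x])\ge t\}$. Define $z_0$ by $F(z_0)=\frac14$. For $1\le l<L$, put
$$z_l=\max\{z_0,x(l\kappa)\},\qquad\Delta_l=F(z_l)-F(z_{l-1}).$$
At most $N$ of the $\Delta_l$ are nonzero. The $\lambda$-mass to the right of $z_{L-1}$ is at most $\kappa$, so a deviation just to its right shows that $\frac78(1-F(z_{L-1}))\le8/m$. Hence $\sum_l\Delta_l\ge\frac12$.

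Suppose $\Delta_l>0$ and $l\kappa<t\le(l+1)\kappa$. Then $x(t)\ge z_l$ and $\lambda((z_{l-1},x(t)))\le2\kappa$. Apply (9) with $x\downarrow z_{l-1}$ and $x'\uparrow x(t)$, and then apply (10). For every $i$ this gives
$$V_i-p_i(x(t))\ge\tfrac12\big(\Delta_l/4-32/L-2\gamma\big).$$
Integrating over these values of $t$,
$$\epsilon\ge\sum_i(V_i-U_i)\ge\int_0^m\min_i\big(V_i-p_i(x(t))\big)\,dt\ge\frac\kappa2\Big(\frac18-\frac{32N}L-2\gamma N\Big)=\frac\kappa{32}.\qquad∎$$

## 6 Conclusion

With $m\ge3$ candidates and $N\ge Cm$ positions in use, the worst-case relative gain from deviating is of order $(m/N)^{2/3}$. On the line, without abstention and for $m\ge64$, it is of order $m/N$. A constant number of positions per candidate therefore brings any of our instances within any fixed factor greater than one of equilibrium.

Two gaps remain. Our general lower bound restricts the available platforms, and we do not know whether the exponent $3/2$ is necessary when candidates may stand anywhere in $\mathbb R^d$. Also, uniformly over $m\ge3$, the number of positions that a single candidate needs lies between orders $\epsilon^{-3/2}$ and $\epsilon^{-5/2}$.
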